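# THE JOINT REPLENISHMENT PROBLEM WHEN ITEMS ARE SCHEDULED ONE AT A TIME

Claude

*Autonomous unpublished manuscript*

We study inventory systems with constant demand rates and a monotone, submodular joint setup cost, in which the items are introduced one at a time. Each item receives a permanent replenishment schedule on introduction, without knowledge of the items to come. We determine the exact worst case cost of this commitment, for item sequences fixed in advance. A power-of-two rule with a random base period has expected cost at most $1/\ln 2\approx1.443$ times the minimum achievable with all items known. No rule has a better guarantee, even with nonstationary schedules. The same ratio is attained deterministically, but only with varying reorder intervals: for deterministic rules with constant intervals the optimal ratio is $\sqrt3$. We also find the optimal ratios for rules that build a fixed partition. Finally, when all items are known, the worst case gap of the best fixed partition is shown to be $\sqrt{3/2}$ against power-of-two policies, which answers a question of Federgruen and Zheng, and $1.2426\ldots$ against optimal policies.

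---

Models of coordinated replenishment usually take the list of items as given. In practice the list grows. Each new product receives a delivery or production schedule when it is launched, and the schedule is written into contracts and routines that are hard to change. The planner must then allow for economies of scale with items that do not yet exist.

When all items are known, the problem is well understood. Federgruen and Zheng (1992) show that, for every monotone submodular setup cost, some power-of-two policy costs at most 1.021 times a lower bound on the cost of all policies. The interval of each item in that policy may depend on the data of all the others. We ask how much is lost when the items are scheduled one at a time and no decision is revisited.

A procedure that works in this way is called a *sequential rule*. Along with unrestricted rules we consider two classes, which reflect the traditional restrictions in this literature.

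**Constant Interval Rules.** Each item is ordered at equally spaced epochs. The intervals need not be related to one another.

**Fixed Partition Rules.** A new item either joins an existing group and adopts its interval, or starts a new group. Each group pays for its own setups.

Our main result is the optimal worst case ratio in each class, for monotone submodular setup costs; see Table I. Here and below,

$$\gamma\stackrel{\rm def}{=}\min_{r>1}\frac{\sqrt{r-1}}{\ln r}=1.2426\ldots,\qquad \rho\stackrel{\rm def}{=}\frac1{\sqrt2\,\ln2}=1.0201\ldots,$$

and $r_0\approx4.92$ denotes the minimizing value of $r$.

**Table I.** Optimal Worst Case Ratios of Sequential Rules

| Class | Deterministic | Randomized |
|---|---|---|
| Unrestricted | $1/\ln2\approx1.443$ | $1/\ln 2$ |
| Constant intervals | $\sqrt3\approx1.732$ | $1/\ln 2$ |
| Fixed partitions | $1+\sqrt2\approx2.414$ | $\sqrt2\,\gamma\approx1.757$ |

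The optimal randomized rule is simple. Draw a base period once. When an item enters, solve the continuous relaxation for the items present, and round the newcomer's interval *down* to a power-of-two multiple of the base period. All six lower bounds hold when every order costs the same amount, so general submodular costs are no worse than a single shared setup.

Our second contribution concerns the classical setting, with all items known. Federgruen and Zheng exhibit a gap of 20% between fixed partitions and power-of-two policies, and leave the worst case open. We show that the worst case ratio is $\sqrt{3/2}$. Against integer ratio policies, or against all policies, it is the larger number $\gamma$. The instances that approach $\gamma$ are built on the divisors of an integer with many prime factors.

Section 1 describes the model. Section 2 derives the upper bounds of Table I from a comparison theorem for the relaxation. Sections 3 and 4 prove the lower bounds. Section 5 treats fixed partitions when all items are known.

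We end this introduction with the related literature. The power-of-two guarantees originate with Roundy (1985, 1986) and Jackson, Maxwell and Muckstadt (1985). Submodular setup costs were introduced by Queyranne (1985). Segev (2025) gives an approximation scheme for one major setup cost plus item specific minor costs. He et al. (2017) and Luo and Wang (2025) let the items choose their own intervals in a game. In all of this work the items are present from the start. In the online joint replenishment problem of Buchbinder et al. (2013), individual demands are revealed over time and orders are placed in response. To our knowledge, permanent schedules for successively revealed items have not been studied.

Several of our tools have precedents. The relaxation is solved by the lexicographically optimal base of Fujishige (1980). Wang and Wong (2016) and Hathcock et al. (2024) apply decompositions of this kind to online matching and assignment. The reciprocals of our squared intervals are the "water levels" of the latter paper, and part a of Theorem 1 is their known monotonicity. The random base period is taken from Teo and Bertsimas (2001), and randomly shifted geometric grids are standard in online optimization (Chrobak and Kenyon-Mathieu 2006).

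The constant $1/\ln2$ also occurs in the theorem of de Bruijn and Erdős (1949) on the largest gap left by points added successively to a circle. Korsky (2026) reports an entropy potential for a variant of that problem. We need sums of squared gaps, which we control with an entropy inequality of Lin (1991).

## 1. THE SEQUENTIAL MODEL

Let $N=\{1,\ldots,n\}$ be the items, in order of introduction. Item $i$ has demand rate $d_i$ and holding cost rate $h_i$, and $H_i=\frac12h_id_i>0$. An order for the set $S$ costs $K(S)$. The function $K$ is nondecreasing and submodular, with $K(\emptyset)=0$ and $K(\{i\})>0$. Lead times are zero and there is no backlogging. For a vector $\mathbf x$ we write $x(S)=\sum_{i\in S}x_i$, and we call the sets $\{i:x_i\le y\}$ its *level sets*.

A *schedule* is an unbounded, locally finite subset of $[0,\infty)$ that contains 0. A *policy* gives each item a schedule. An order covers demand until the item's next epoch, so a gap of length $g$ costs $H_ig^2$ in holding. The cost $C$ of a policy is the upper limit, as $\theta\to\infty$, of its average cost over $[0,\theta)$. Let $C^*$ be the infimum of $C$ over all policies.

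A schedule has *constant interval* $t$ if all but finitely many of its gaps equal $t$. A *power-of-two policy* orders item $i$ at the multiples of $2^{m_i}T_L$, where $T_L$ is the base period and $m_i$ is an integer of either sign. In a *fixed partition*, a group $G$ with interval $t$ costs $K(G)/t+H(G)t$, and the costs of the groups are added.

A *sequential rule* selects the schedule of item $i$ knowing only $H_1,\ldots,H_i$, the values of $K$ on subsets of $\{1,\ldots,i\}$, and its own earlier choices. It does not know $n$, and it may randomize. Its *worst case ratio* is the supremum of $\mathbb E[C]/C^*$ over all instances. The instance does not depend on the rule's random choices.

The obvious rule performs poorly.

**Example 1.** Let $K(S)=1$ for all $S\ne\emptyset$, and let $H_i=1$ for all $i$. Suppose that each item is scheduled so as to minimize the cost of the items present. Item 1 is ordered at the integers. Every later item joins it, because an extra epoch costs 1 and saves at most $1/2$. The resulting cost is $n+1$, whereas $C^*=2\sqrt n$.

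We use the following result of Federgruen and Zheng (Theorems 1, 2 and 4). Their continuous relaxation has a solution $\mathbf T>0$, computable with $O(n)$ submodular minimizations, such that the allocation $k_i=H_iT_i^2$ satisfies

$$k(S)\le K(S)\ \text{ for all }S\subseteq N,\ \text{ with equality on the level sets of }\mathbf T. \tag{1}$$

Moreover,

$$c^*\stackrel{\rm def}{=}2\sum_{i\in N}H_iT_i\le C^*. \tag{2}$$

**Lemma 1.** *For $\lambda>0$,*

$$\min_{S\subseteq N}\{K(S)+\lambda H(N\setminus S)\}=\sum_{i\in N}H_i\min\{\lambda,T_i^2\}.$$

*The sets $\{i:T_i^2<\lambda\}$ and $\{i:T_i^2\le\lambda\}$ are minimizers, and the second contains every minimizer.*

**Proof.** By (1),

$$K(S)+\lambda H(N\setminus S)\ge\sum_{i\in S}H_iT_i^2+\sum_{i\notin S}H_i\lambda\ge\sum_{i\in N}H_i\min\{\lambda,T_i^2\}.$$

Both inequalities are equalities for the two stated sets. The second is strict if $S$ contains an item with $T_i^2>\lambda$. ∎

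## 2. A COMPARISON THEOREM FOR ENTRY INTERVALS: ROUNDING RULES

Let $\mathbf T^{(j)}$ solve the relaxation for the items $1,\ldots,j$, so that $\mathbf T=\mathbf T^{(n)}$. The *entry interval* of item $i$ is $\tau_i\stackrel{\rm def}{=}T_i^{(i)}$, which is known when the item is introduced.

In Example 1, $\tau_i=i^{-1/2}$ and $T_i=n^{-1/2}$, so an individual entry interval can be far too long. The next theorem bounds the total weight of the items with long entry intervals. The bound is asymptotically exact in Example 1.

**Theorem 1.** (Comparison Theorem)

a. *$T_i^{(j)}$ is nonincreasing in $j\ge i$. In particular, $\tau_i\ge T_i$.*

b. *For all $x>0$,*

$$H(\{i:\tau_i\ge x\})\le\sum_{i\in N}H_i\min\{1,T_i^2/x^2\}.$$

**Proof.** a. Fix $i\le j<j'$. Let $\lambda=(T_i^{(j)})^2$ and $f(S)=K(S)-\lambda H(S)$. Let $A$ and $B$ be the largest minimizers of $f$ over the subsets of $\{1,\ldots,j\}$ and $\{1,\ldots,j'\}$, respectively. By Lemma 1, $i\in A$. By submodularity and the optimality of $A$,

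$$f(A\cup B)\le f(B)+f(A)-f(A\cap B)\le f(B).$$

Hence $A\subseteq B$, and Lemma 1 gives $(T_i^{(j')})^2\le\lambda$.

b. Let $\lambda=x^2$. Let $\phi_j$ be the minimum in Lemma 1 for the first $j$ items, with $\phi_0=0$. Since $K$ is nondecreasing, deleting $j$ from a minimizer shows that $\phi_j\ge\phi_{j-1}$. If $\tau_j\ge x$, Lemma 1 provides a minimizer that omits $j$, and then $\phi_j\ge\phi_{j-1}+\lambda H_j$. Summing over $j$,

$$\lambda H(\{j:\tau_j\ge x\})\le\phi_n=\sum_{i\in N}H_i\min\{\lambda,T_i^2\}.\qquad∎$$

Fix $r>1$, $a>0$ and a base period $T_L$. The *grid* consists of the numbers $r^mT_L$ with $m$ integer. For $x>0$, let $t(x)$ be the grid point in $[ax,arx)$. We consider two rules, each with an associated constant $\sigma$.

**SPT: Sequential Power-of-Two Rule** ($r=2$, $\sigma=1$). Order item $i$ at the multiples of $t(\tau_i)$.

**SFP: Sequential Fixed Partition Rule** ($\sigma=r/(r-1)$). Place item $i$ in the group with interval $t(\tau_i)$, starting that group if necessary.

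**Lemma 2.** *Let $\mathbf x>0$, and let $\boldsymbol\kappa\ge0$ satisfy $\kappa(S)=K(S)$ on the level sets of $\mathbf x$. Give each item a grid interval $s_i\ge t(x_i)$. Operate these intervals as a power-of-two policy (if $r=2$), or as a fixed partition with one group per interval. With the corresponding value of $\sigma$, the average setup cost is at most $\sigma\sum_i\kappa_i/t(x_i)$.*

**Proof.** For a grid point $s$, let $S_s=\{i:s_i\le s\}$. This set lies in $\{i:t(x_i)\le s\}$, which is a level set of $\mathbf x$. Therefore

$$\sum_s\frac{K(S_s)}s\le\sum_i\kappa_i\sum_{s\ge t(x_i)}\frac1s=\frac r{r-1}\sum_i\frac{\kappa_i}{t(x_i)}.$$

In the fixed partition, the group with interval $s$ is a subset of $S_s$, so the left side bounds the setup cost. The power-of-two policy orders $S_s$ at the odd multiples of $s$. These have frequency $1/(2s)$, so its setup cost is half the left side. ∎

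**Theorem 2.**

a. *For every $T_L$, SPT with $a=1/\sqrt3$ has $C\le\sqrt3\,c^*$, and SFP with $r=1+\sqrt2$ and $a=1/\sqrt2$ has $C\le(1+\sqrt2)c^*$.*

b. *Let $\log_rT_L$ be uniform on an interval of length one. Then SPT with $a=1/2$ has $\mathbb E[C]\le c^*/\ln2$, and SFP with $r=r_0$ and $a=(2r_0-2)^{-1/2}$ has $\mathbb E[C]\le\sqrt2\,\gamma c^*$.*

**Proof.** Let $z_i=t(T_i)/T_i\in[a,ar)$. With $s$ ranging over the grid, $t(x)=\sum_{s<ax}(r-1)s$. Theorem 1b thus bounds the holding cost:

$$\begin{aligned}\sum_iH_it(\tau_i)&=\sum_s(r-1)s\,H(\{i:\tau_i>s/a\})\\&\le\sum_iH_i\sum_s(r-1)s\min\Big\{1,\frac{a^2T_i^2}{s^2}\Big\}=\sum_iH_iT_i\Big(z_i+\frac{ra^2}{z_i}\Big).\end{aligned}\tag{3}$$

By Theorem 1a and (1), Lemma 2 applies with $\mathbf x=\mathbf T$ and $\boldsymbol\kappa=\mathbf k$. The setup cost is therefore at most $\sigma\sum_iH_iT_i/z_i$, and

$$C\le\sum_iH_iT_i\Big[z_i+\frac{\sigma+ra^2}{z_i}\Big].\tag{4}$$

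a. The bracket is convex in $z_i$. Its values at $a$ and $ar$ are $(r+1)a+\sigma/a$ and $(r+1)a+\sigma/(ra)$. With $a=\sqrt{\sigma/(r+1)}$ we obtain $C\le\sqrt{\sigma(r+1)}\,c^*$, which gives both assertions.

b. Each $\ln z_i$ is uniform on $[\ln a,\ln ar)$. Hence

$$\mathbb E[z_i]=\frac{a(r-1)}{\ln r},\qquad\mathbb E[1/z_i]=\frac{r-1}{ar\ln r}.\tag{5}$$

The bracket in (4) has mean $(2a+\sigma/(ra))(r-1)/\ln r$. With $a=\sqrt{\sigma/(2r)}$,

$$\mathbb E[C]\le\frac{r-1}{\ln r}\sqrt{\frac{2\sigma}r}\;c^*,$$

which gives both assertions. ∎

If limited revisions are permitted, the same argument interpolates between $1/\ln2$ and the classical bound $\rho$.

**Corollary 1.** *Suppose that each item's interval may be halved at most $\nu$ times after its introduction. There is a randomized rule that maintains a power-of-two policy with $\mathbb E[C]\le\rho\sqrt{1+2^{-\nu}}\,c^*$.*

**Proof.** Take $r=2$ and a random base period as above. When $j$ items are present, give item $i$ the interval $\max\{t(T_i^{(j)}),2^{-\nu}t(\tau_i)\}$. By Theorem 1a this requires at most $\nu$ halvings. The final interval lies between $t(T_i)$ and $(1-2^{-\nu})t(T_i)+2^{-\nu}t(\tau_i)$. By Lemma 2, (3) and (5),

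$$\mathbb E[C]\le\frac{c^*}{2\ln2}\Big[(1+2^{-\nu})a+\frac1{2a}\Big].$$

Minimize over $a$. ∎

One halving gives a ratio below 1.25, and four give a ratio below 1.052. We do not claim that these bounds are optimal for $\nu\ge1$.

### 2.1. A Deterministic Rule With Nonstationary Intervals

Randomization can be replaced by a base period that varies over time. Let $u_m$ be the fractional part of $m\sqrt2$, and let $w_m=2^{\lfloor\log_2m\rfloor}$. Divide $[0,\infty)$ into consecutive blocks of lengths $\ell_m=w_m/(1+u_m)$, $m=1,2,\ldots$. The blocks do not depend on the instance.

**SB: Sequential Bisection Rule.** For item $i$, bisect each block repeatedly until its pieces are shorter than $\tau_i$. Order the item at the start of every piece.

**Theorem 3.** *The deterministic rule SB has $C\le c^*/\ln2$.*

**Proof.** Let $\Gamma(u)$ be the cost of SPT with $a=1/2$ and $T_L=1/(1+u)$. It is bounded and piecewise continuous on $[0,1]$. Once $\ell_m\ge\max_i\tau_i$, block $m$ consists of a whole number of cycles of this policy with $u=u_m$. It then costs $\ell_m\Gamma(u_m)$.

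The sequence $(u_m)$ is uniformly distributed. The weights $w_m$ are nondecreasing, with $m/2<w_m\le m$. Summation by parts therefore gives, for every Riemann integrable $f$,

$$\sum_{m\le j}w_mf(u_m)\Big/\sum_{m\le j}w_m\longrightarrow\int_0^1f(u)\,du .$$

Apply this to $\Gamma(u)/(1+u)$ and to $1/(1+u)$. The last block is negligible compared with the sum of its predecessors, so

$$C=\frac1{\ln2}\int_0^1\frac{\Gamma(u)}{1+u}\,du .$$

This is the expected cost of SPT when $\log_2T_L$ is uniform on $[-1,0]$. Theorem 2b applies. ∎

## 3. A LOWER BOUND THEOREM FOR RANDOMIZED RULES

We first bound the cost of all policies in an auxiliary instance. For $q>1$, the *ladder* $\mathbf L(q,n)$ has

$$K(S)=q^{1-\min S}\quad(S\ne\emptyset),\qquad H_1+\cdots+H_j=q^j\quad(j=1,\ldots,n).$$

For $q=3$ this is essentially Example 3 of Federgruen and Zheng.

**Lemma 3.**

a. *Every policy for $\mathbf L(q,n)$ has $C\ge2\rho n\ln q$.*

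b. *Every fixed partition for $\mathbf L(q,n)$ costs at least $2\sum_l\sqrt{q^{n_l}-1}$, for some positive integers $n_l$ with sum $n$. In particular, it costs at least $2\gamma n\ln q$.*

**Proof.** a. Fix a horizon $[0,\theta)$. The epochs of the items $1,\ldots,j$ together divide it into gaps. Summing over the lengths $g$ of these gaps, define

$$D_j=\frac1\theta\sum1,\qquad Q_j=\frac1\theta\sum g^2,\qquad\Lambda_j=\frac1\theta\sum g\ln g .$$

The average setup cost over the horizon is $D_1+\sum_{j<n}q^{-j}(D_{j+1}-D_j)$. Item $j$ uses a subset of the epochs counted by $D_j$, so its average holding cost is at least $H_jQ_j$. After summation by parts, the average total cost is at least

$$D_1+\sum_{j=1}^{n-1}\big[q^{-j}(D_{j+1}-D_j)+q^j(Q_j-Q_{j+1})\big]+q^nQ_n.\tag{6}$$

Insert the new epochs of item $j+1$ one by one. An epoch that splits a gap $g$ into $pg$ and $(1-p)g$ contributes

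$$\theta^{-1}\big(q^{-j}+2q^jp(1-p)g^2\big)\ge2\sqrt2\,\theta^{-1}g\sqrt{p(1-p)}$$

to the $j$th bracket. It contributes $\theta^{-1}g\,\eta(p)$ to $\Lambda_j-\Lambda_{j+1}$, where

$$\eta(p)=-p\ln p-(1-p)\ln(1-p)\le(2\ln2)\sqrt{p(1-p)};$$

see Appendix A. Hence the $j$th bracket is at least $2\rho(\Lambda_j-\Lambda_{j+1})$.

Jensen's inequality with weights $g/\theta$ gives $\Lambda_1\ge-\ln D_1$ and $\Lambda_n\le\ln Q_n$. Thus (6) is at least

$$(D_1-2\rho\ln D_1)+\big(q^nQ_n-2\rho\ln(q^nQ_n)\big)+2\rho n\ln q .$$

The first two terms are nonnegative because $2\rho<e$.

b. We reduce to consecutive groups, in the spirit of Chakravarty, Orlin and Rothblum (1985). List the groups by their least members, which determine their setup costs. If a group's interval is at least that of an earlier group, merge it into the earlier group. The intervals then decrease along the list. Next, move each item $i$ to the last group whose least member is at most $i$. Neither operation increases the cost.

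The groups now consist of consecutive items. A group $G=\{i+1,\ldots,i+n_l\}$ has $K(G)=q^{-i}$ and $H(G)\ge q^{i+n_l}-q^i$. Its cost is at least $2\sqrt{q^{n_l}-1}$, which is at least $2\gamma n_l\ln q$ by the definition of $\gamma$. ∎

The ladder is relevant because it describes a single shared setup with an uncertain number of items.

**Theorem 4.** (Lower Bound Theorem) *Every sequential rule has worst case ratio at least $1/\ln2$, and every fixed partition rule has worst case ratio at least $\sqrt2\,\gamma$. This holds for randomized rules, and even if $K(S)=1$ for all $S\ne\emptyset$.*

**Proof.** Let $H_1,\ldots,H_n$ be the holding coefficients of $\mathbf L(q,n)$. Let $I_j$ be the instance with the single shared setup and with coefficients $H_i'=q^{i-1}H_i$, $i=1,\ldots,j$. These sum to $(q^{2j}+q)/(q+1)$. Ordering all items together shows that

$$C^*(I_j)\le2q^j/\sqrt{q+1}+2.$$

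Choose $J\in\{1,\ldots,n\}$ at random, independently of the rule, with $\Pr(J\ge i)=q^{1-i}$. Then $\mathbb E[q^J]=\sum_iH_iq^{1-i}=n(q-1)+1$, so

$$\mathbb E[C^*(I_J)]\le2n(q-1)/\sqrt{q+1}+4.\tag{7}$$

Fix the rule's random choices and run it on $I_n$. Its policy for $I_j$ consists of the first $j$ schedules so obtained. In $I_J$, an epoch scheduled for exactly the set $S$ is paid for with probability $q^{1-\min S}$. Item $i$ is present with probability $q^{1-i}$, so its expected holding coefficient is $H_i$.

Over every finite horizon, the expected cost in $I_J$ is therefore the cost of the same $n$ schedules in the ladder. Upper limits are subadditive, so Lemma 3a gives $\mathbb E[C]\ge2\rho n\ln q$. Average over the rule's choices, divide by (7), and let $n\to\infty$. The worst case ratio is at least

$$\rho\sqrt{q+1}\;\frac{\ln q}{q-1}.$$

As $q\downarrow1$, this tends to $\sqrt2\rho=1/\ln2$.

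Under a fixed partition rule, a group is present exactly when its least member is. The expected cost is then the cost of the final partition in the ladder, and Lemma 3b replaces $\rho$ by $\gamma$. ∎

## 4. LOWER BOUNDS FOR DETERMINISTIC RULES

The two remaining entries of Table I require a different argument.

**Theorem 5.** *Every deterministic constant interval rule has worst case ratio at least $\sqrt3$. Every deterministic fixed partition rule has worst case ratio at least $1+\sqrt2$. Both bounds hold on the instances of Example 1.*

**Proof.** Let $(\epsilon,R_0)=(0,\sqrt3)$ in the first case and $(1,1+\sqrt2)$ in the second. Suppose that the ratio on these instances is less than some $R<R_0$.

Introduce identical items indefinitely. Let $t_1>t_2>\cdots$ be the successive record minima among the assigned intervals, with $t_j$ first given to item $n_j+1$. The cost of $n$ items is $O(\sqrt n)$, so there are infinitely many records and $t_j\to0$. The first $n_j$ items have holding cost at least

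$$A_j=\sum_{l<j}t_l(n_{l+1}-n_l).$$

Consider the setup cost once $t_{j+1}$ is in use. For a fixed partition it is at least $\sum_{l\le j+1}1/t_l$. For constant intervals it is at least $\max\{2/t_j,1/t_{j+1}\}$, because eventually each gap of length $t_j$ has an epoch of the faster schedule in its interior. Denote the applicable bound by $V_{j+1}$. For all large $j$, the instance with $n_{j+1}+1$ items gives

$$V_{j+1}+A_{j+1}\le2R\sqrt{n_{j+1}}.\tag{8}$$

Define

$$b_j=t_j\Big(A_j-t_jn_j+\epsilon\sum_{l\le j}\frac1{t_l}\Big),\qquad\mu=\frac{t_{j+1}}{t_j},\qquad z=t_j\sqrt{n_{j+1}}.$$

Let $\delta=\max\{2,1/\mu\}$ in the first case and $\delta=1/\mu$ in the second. Multiplying (8) by $t_j$ gives

$$b_j+\delta+z^2\le2Rz.$$

In particular, $b_j\le R^2$. The definitions also give $b_{j+1}=\mu b_j+\mu(1-\mu)z^2+\epsilon$. Hence

$$\begin{aligned}\frac{b_{j+1}-b_j}{1-\mu}&\ge(1+\mu)z^2-2Rz+\delta+\frac\epsilon{1-\mu}\\&\ge\frac1{1+\mu}\Big[(1+\mu)\Big(\delta+\frac\epsilon{1-\mu}\Big)-R^2\Big].\end{aligned}$$

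In the first case, the product inside the bracket is $(1+\mu)\max\{2,1/\mu\}\ge3$. In the second, it is $1/\mu+2/(1-\mu)\ge(1+\sqrt2)^2$. Thus, for all large $j$,

$$b_{j+1}-b_j\ge\tfrac12(R_0^2-R^2)(1-t_{j+1}/t_j).$$

The series $\sum_j(1-t_{j+1}/t_j)$ diverges because $t_j\to0$. Hence $b_j\to\infty$, a contradiction. ∎

Theorems 2–5 and (2) establish Table I. Federgruen and Zheng show by example that varying intervals can save a fraction of a percent, and with all items known their guarantee limits the saving to about 2%. For deterministic sequential rules, varying intervals reduce the worst case ratio from 1.732 to 1.443.

## 5. THE WORST CASE GAP OF FIXED PARTITIONS WHEN ALL ITEMS ARE KNOWN

Let $C^F$, $C^P$ and $C^I$ be the infimal costs of fixed partitions, power-of-two policies and integer ratio policies, respectively. An integer ratio policy has constant intervals that are integer multiples of a base period. Base periods may be chosen freely.

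The ladder will give the gap between $C^F$ and $C^P$. To approach the larger gap $\gamma$, we replace its linear order by divisibility. This lets an integer ratio policy synchronize all shared setups, while fixed partitions remain almost as inefficient as on the ladder.

For a positive integer $M$, let $\Sigma$ be the set of positive integers with no prime factor above $3M$. For a finite set $G$ of positive numbers, let

$$F(G)=\{x/m:x\in G,\ m\in\Sigma\}.$$

The elements of $F(G)$ have a finite sum, since $\sum_{m\in\Sigma}1/m<\infty$. The following lemma is proved in Appendix B.

**Lemma 4.** *For every finite set $G$ of positive numbers,*

$$\Big(1+\frac2M\Big)\sum_{x\in F(G)}x+\sum_{x\in G}\frac1x\ge2\gamma|G|.$$

**Theorem 6.** *Over all instances with monotone submodular setup costs,*

a. $\sup C^F/C^P=\sqrt{3/2}$;

b. $\sup C^F/C^I=\sup C^F/C^*=\sup C^F/c^*=\gamma$.

**Proof.** a. Consider a power-of-two policy with intervals $\mathbf x$ and base period $T_0$. List the items by nondecreasing interval, and let $\kappa_i$ be the increase in $K$ when $i$ is added to its predecessors. Then $\kappa(S)=K(S)$ on the level sets of $\mathbf x$, and the policy costs $\sum_i(\kappa_i/x_i+H_ix_i)$; see Lemma 1 of Federgruen and Zheng.

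Take $r=4$ and $a=\sqrt{2/3}$, and let $T_L$ equal $aT_0$ or $2aT_0$ with equal probabilities. Group the items by $t(x_i)$. Each ratio $t(x_i)/x_i$ equals $a$ or $2a$ with equal probabilities. In expectation, the holding cost is multiplied by $3a/2$. By Lemma 2, the setup cost is multiplied by at most $\frac43\cdot\frac3{4a}$. Both factors equal $\sqrt{3/2}$, which proves the upper bound.

For the lower bound, consider $\mathbf L(2,n)$. The intervals $2^{1/2-i}$ form a power-of-two policy whose setup and holding costs are both $(n+1)/\sqrt2$. Since $2^m-1\ge3m^2/4$ for every positive integer $m$, Lemma 3b gives $C^F\ge\sqrt3\,n$. Let $n\to\infty$.

b. Take $r=r_0$ and $a=(r_0-1)^{-1/2}$, with $\log_rT_L$ uniform on $[0,1]$. Group the items by $t(T_i)$. By Lemma 2 and (5), the expected cost is at most

$$\sum_iH_iT_i\,\mathbb E[z_i+\sigma/z_i]=\gamma c^*.$$

Thus $C^F\le\gamma c^*\le\gamma C^*\le\gamma C^I$.

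For the lower bound, fix positive integers $M$ and $L$. Let $\omega$ be the number of primes up to $3M$, and let $Z$ be their product. Label the items by the divisors of $Z^L$, so that $n=(L+1)^\omega$, and set

$$H_i=1/i,\qquad K(S)=\sum_{d\in F(S)}d .$$

This $K$ is the weight of a union of sets, one set per item. It is therefore monotone and submodular.

Apply Lemma 4 to the set $\{i/t:i\in G\}$. It shows that a group $G$ with interval $t$ costs at least $2\gamma|G|/(1+2/M)$. Hence

$$C^F\ge2\gamma n/(1+2/M).$$

Now order item $i$ at the multiples of $i$. This integer ratio policy has holding cost $n$. Write $d\in F(N)$ in lowest terms as $u/v$, so that $u$ divides $Z^L$ and $v\in\Sigma$. If $d\in F(\{i\})$, then $u$ divides $i$. The term $d$ is thus paid only at multiples of $u$, at an average rate of at most $1/v$. Summing over the coprime pairs $(u,v)$, prime by prime, bounds the setup cost by

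$$\prod_{p\le3M}\Big(L+\frac p{p-1}\Big)\le(L+2)^\omega.$$

Thus $C^I\le(2+o(1))n$ as $L\to\infty$. Letting $M\to\infty$ completes the proof. ∎

## APPENDIX A

### The Entropy Inequality

We include a proof of Lin's inequality $\eta(p)\le(2\ln2)\sqrt{p(1-p)}$. By symmetry, take $p=1/(1+e^{2s})$ with $s\ge0$. Then

$$f(s)\stackrel{\rm def}{=}\frac{\eta(p)}{2\sqrt{p(1-p)}}=\cosh s\,\ln(2\cosh s)-s\sinh s,$$

and $f(0)=\ln2$. For $s>0$,

$$\frac{f'(s)}{\sinh s}=\ln(1+e^{-2s})-\frac{2s}{e^{2s}-1}\le e^{-2s}\Big(1-\frac{2s}{1-e^{-2s}}\Big)\le0.$$

Hence $f\le\ln2$.

## APPENDIX B

### Proof of Lemma 4

Let $b=1/(2\gamma)$, and define $\beta>1$ by $\beta+1/\beta=2\gamma$. Since $1<\gamma<5/4$, we have $1/3<b<1/2$ and $\beta<2$. Define the continuous function

$$w(x)=\begin{cases}x,&0<x\le b,\\x+1/x-2\gamma,&b\le x\le\beta,\\0,&x\ge\beta.\end{cases}$$

Then $w\ge0$ on $(0,1/2]$ and $w\le0$ on $[1,\infty)$. Also, $w(x)\le\min\{x,\ x+1/x-2\gamma\}$ everywhere. With $F=F(G)$, it therefore suffices to prove

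$$\sum_{x\in F}w(x)\ge-\frac2M\sum_{x\in F}x.\tag{9}$$

Call $\{2^jx:j\text{ integer}\}$ the *orbit* of $x$. The sum of $w$ over an orbit is nonnegative on average. We shall nearly equalize these sums by moving weight from points to their integer multiples.

**Step 1: Orbit sums.** Let $W(v)=w(e^v)$ and $\hat W(\xi)=\int W(v)e^{-\mathrm i\xi v}dv$. By the arithmetic-geometric mean inequality and the definition of $\gamma$,

$$\hat W(0)=\beta+\Big(\frac1b-\frac1\beta\Big)-2\gamma\ln\frac\beta b\ge2\sqrt{\frac\beta b-1}-2\gamma\ln\frac\beta b\ge0.$$

The distribution $W''-W$ consists of the constant $2\gamma$ on $(\ln b,\ln\beta)$, together with point masses $-2\gamma$ and $-(\beta-1/\beta)$ at the two endpoints. Hence

$$(1+\xi^2)|\hat W(\xi)|\le2\beta+4\gamma/|\xi|\le4+5/|\xi|.$$

The orbit sum is a continuous function of $\ln x$ with period $\ln2$. Put $\xi_l=2\pi l/\ln2$, which exceeds 9 for $l\ge1$. The Fourier series of the orbit sum is

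$$\sum_jw(2^jx)=\frac{\hat W(0)}{\ln2}+\sum_{l\ge1}\operatorname{Re}(c_lx^{\mathrm i\xi_l}),\qquad|c_l|=\frac{2|\hat W(\xi_l)|}{\ln2}\le\frac{0.161}{l^2}.\tag{10}$$

**Step 2: A multiplier for each frequency.** We choose integers $m_l\le3l$ for which $s_l\stackrel{\rm def}{=}|\sin(\pi l\log_2m_l)|$ is large. Take $m_1=3$, which gives $s_1>0.96$.

For $l\ge2$, the numbers $l\log_2(3l)$ and $l\log_2(3l-1)$ differ by an amount that decreases from $2\log_2(6/5)<0.53$ to $1/(3\ln2)>0.47$. One of them is thus at distance at least $0.235$ from the integers. The corresponding choice of $m_l\in\{3l-1,3l\}$ gives $s_l>2/3$.

Since $|1-m_l^{-\mathrm i\xi_l}|=2s_l$, the function

$$\psi_l(x)=\frac{|c_l|}{2s_l}+\operatorname{Re}\frac{c_lx^{\mathrm i\xi_l}}{1-m_l^{-\mathrm i\xi_l}}$$

satisfies $0\le\psi_l\le|c_l|/s_l$. It is constant on orbits, and

$$\psi_l(x)-\psi_l(x/m_l)=\operatorname{Re}(c_lx^{\mathrm i\xi_l}).\tag{11}$$

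For $l\ge2$, we have $\sum_{j\ge l}\psi_j\le0.2415/(l-\frac12)\le0.322/l$. For $l=1$, the sum is at most $0.161/0.96+0.161<1/3$. Hence

$$\sum_{j\ge l}\psi_j(x)\le\frac1{3l}\qquad(l\ge1).\tag{12}$$

**Step 3: The transfers.** The points of any orbit that lie in $(0,y]$ sum to more than $y$. We may therefore choose functions $\pi_1,\ldots,\pi_M\ge0$ such that:

i. $\pi_l$ vanishes outside $(0,1/(3l)]$;

ii. the sum of $\pi_l$ over the orbit of $x$ is $\psi_l(x)$;

iii. $\sum_l\pi_l(x)\le x$ for all $x$.

To do so, give each point $x$ a capacity $x$, and allocate within each orbit in the order $l=M,\ldots,1$. By (12), enough capacity remains at every stage. Now let

$$\tilde w(x)=w(x)-\sum_{l=1}^M\big[\pi_l(x)-\pi_l(x/m_l)\big].$$

By i and iii, $\tilde w\ge0$ on $(0,1/2]$. Since $m_l\le3l$, we have $\tilde w=w\le0$ on $(1,\infty)$. By (10), (11) and ii, the sum of $\tilde w$ over any orbit is at least $-\sum_{l>M}|c_l|\ge-1/M$.

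**Step 4: Summation over $F$.** All sums below converge absolutely, because their terms are $O(x)$. The set $F$ is closed under division by $m_l$ for $l\le M$, so $\sum_F\pi_l(x/m_l)\le\sum_F\pi_l(x)$. Therefore $\sum_Fw\ge\sum_F\tilde w$.

The set $F$ is also bounded and closed under halving. Each orbit that meets $F$ thus does so in a chain $\{x,x/2,x/4,\ldots\}$. If $x\le1/2$, the sum of $\tilde w$ over the chain is nonnegative. If $x>1/2$, the omitted points of the orbit exceed 1, where $\tilde w\le0$. The sum over the chain is then at least $-1/M\ge-2x/M$. Adding over the chains proves (9). ∎
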